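# Extended formulations of lower-truncated transversal polymatroids by hashing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Imai, Imai and Hiraishi bounded the extension complexity of the $(k,l)$-lower-truncated transversal polymatroid of a bipartite graph $(U,W;A)$ by $O(|U||A|)$. We show that this quadratic bound can be beaten on dense instances. For fixed $k,l,d$, if the vertices of $U$ have degree at most $d$, there is an extended formulation of size $2|U|+O(|W|^{d+\lceil\log_2 d\rceil+6})$. For the complete $d$-uniform hypergraph with $m$ edges this is $m^{1+O(\log d/d)}$ throughout the range $l<kd$, which is optimal up to the error term in the exponent. For the planar rigidity matroid on $n$ vertices we obtain size $O(n^{3.99})$, whereas symmetric formulations for the complete graph need $\binom n4$ inequalities when $n\ge55$.

**KEYWORDS** Extension complexity; lower truncation; sparsity matroid; rigidity; hashing

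**MATHEMATICS SUBJECT CLASSIFICATIONS** 05B35; 52B40; 90C27

## 1. Introduction

The extension complexity $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It is exponential for some matroid polytopes (Rothvoß [16]). One would therefore like to know how small it is for the matroids that arise in combinatorial optimization.

Martin's formulation [13] for a graphic matroid has size $O(|V||E|)$. For $(k,l)$-sparsity matroids, Iwata et al. [10] obtain the same bound when $k\ge l$, and $O(|V|^2|E|)$ when $k<l$. Conforti et al. [2] obtain $O(|E|(|V|+|E|))$ for all count matroids of graphs. Imai, Imai and Hiraishi [9] treat the lower-truncated transversal polymatroids of [8], which include the sparsity matroids of hypergraphs. For a bipartite graph $(U,W;A)$ their bounds are $O(|W||A|)$ when $k\ge l$, and $O(|U||A|)$ in general.

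The case $k\ge l$ is a bound of the form rank times number of elements. Such a bound also holds for regular matroids (Aprile [1]), and it is nearly optimal for spanning trees of complete graphs (Pelleriti and Pokutta [14]). When $k<l$, the known formulations contain a separate flow for every possible root, a root being an element of $U$ or a set of $t=\lceil l/k\rceil$ vertices. If $U$ consists of all $d$-subsets of an $n$-set, their size has order at least $n^{d+t}$, which is quadratic in $|U|$ when $t=d$. To our knowledge, it has been open whether all these flows are needed.

This paper shows that they are not. For fixed $k,l,d$ we obtain the exponent $d+\lceil\log_2d\rceil+6$ (Theorem 3.5). This is smaller than $d+t$ whenever $t>\lceil\log_2 d\rceil+6$, and the dimension shows that no exponent below $d$ is possible. The theorem gives nothing new for graphs, so we treat the planar rigidity matroid separately and improve $O(n^4)$ to $O(n^{3.99})$ (Theorem 4.6). We also show that $O(n^4)$ is optimal for this matroid among symmetric formulations (Theorem 4.7).

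In both constructions, the test whether an edge lies in a vertex set is replaced by a hashed test. This leaves a small error, which an exact formulation must account for. We move the error from the given root to a root determined by the hash collision, exchanging one vertex at a time. Each exchange produces negative terms only where the slack is positive, and there they can be absorbed.

We use Yannakakis's factorization theorem [18] in the spirit of Faenza et al. [5], and orientations as in [10, 17]. Hashing was used to beat symmetric formulations by Kaibel, Pashkovich and Theis [11]. The two-level hashing in Section 3 follows [6], and the level-by-level analysis of fingerprints is modelled on the sum-check protocol [12]. The symmetric lower bound uses the method of [18], which Pokutta [15] applied to spanning trees.

## 2. Extension complexity and slack functions

Fix positive integers $k,l,d$ with $d\ge2$ and $l<kd$, and put $t=\lceil l/k\rceil\le d$. Implied constants may depend on $k,l,d$. Logarithms are binary, and $\tilde O$ hides a fixed power of $\log n$.

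Let $G=(U,W;A)$ be a bipartite graph with $W=\{1,\dots,n\}$, in which the degrees of the vertices of $U$ lie in $(l/k,d]$. Write $\Gamma(X)$ for the set of neighbours of $X\subseteq U$. The lower-truncated transversal polymatroid is
$$P(\gamma_{k,l})=\{x\in\mathbb R^U\mid x\ge0,\ x(X)\le k|\Gamma(X)|-l\ \ (\emptyset\ne X\subseteq U)\}.$$
It is an integral polymatroid [4, 8]. Adding $x\le1$ gives the independence polytope of the matroid $M(G;k,l)$.

Let $\mathcal E$ be the family of all $e\subseteq W$ with $l/k<|e|\le d$, called edges. Put
$$P=\Big\{x\in\mathbb R^{\mathcal E}\ \Big|\ x\ge0,\ \sum_{e\subseteq S}x(e)\le k|S|-l\ \ (S\subseteq W,\ |S|\ge t)\Big\}.$$
This is $P(\gamma_{k,l})$ for the incidence graph of $\mathcal E$. For general $G$, a vector $x\ge 0$ lies in $P(\gamma_{k,l})$ iff adding up its coordinates with equal neighbourhoods gives a point of $P$. Both polytopes associated with $G$ thus have extension complexity at most $\mathrm{xc}(P)+2|U|$. It suffices to study $P$ for large $n$.

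Give every $d$-subset the value $(kn-l)/\binom nd$, and smaller edges the value $0$. For large $n$ this vector satisfies the constraints with $|S|\le d$ and $|S|=n$, and hence all constraints, by convexity of $\binom sd$. So the base polytope is $Q=\{x\in P\mid x(\mathcal E)=kn-l\}$. We call its integer points *bases*, and regard a base $B$ as a multiset of edges. Its slack function is
$$\sigma(S)=k|S|-l-|\{e\in B\mid e\subseteq S\}|.$$

All functions below are functions of $S$. We write $\mathbf 1[\cdot]$ for an indicator, $y_v=\mathbf 1[v\in S]$ and $y_e=\mathbf 1[e\subseteq S]$.

Consider a class of sets $S$. A *view* is a map defined on this class, and its *size* is the number of values it takes. Given a collection of views, write $\varphi\preceq\psi$ if $\psi-\varphi$ is a sum of nonnegative functions, each of which is determined by the value of a single view. This relation is transitive and is preserved by nonnegative linear combinations.

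**Lemma 2.1:** *Divide the sets $S$ with $|S|\ge t$ into classes, and give each class a collection of views that does not depend on $B$. Let $N$ be the total size of all views. If $\sigma\succeq0$ on every class for every base $B$, then $\mathrm{xc}(P)\le N+3|\mathcal E|$.*

**Proof:** Every slack function is a nonnegative combination of the same $N$ functions, namely the indicators that $S$ is in a given class and a given view has a given value. After adding the rows for $x\ge0$, the slack matrix of $Q$ has nonnegative rank at most $N+|\mathcal E|$. By [18], this bounds $\mathrm{xc}(Q)$. Finally, $P=\{x\mid 0\le x\le x'\text{ for some }x'\in Q\}$. ■

Fix a base $B$. A set $S$ is *tight* if $|S|\ge t$ and $\sigma(S)=0$. In particular $W$ is tight. The function $\sigma$ is submodular, and nonnegative on sets of size at least $t$. Hence two tight sets with at least $t$ common vertices have tight union and intersection. Every $R$ with $|R|\ge t$ therefore has a smallest tight superset $\mathrm{cl}(R)$. A *root* is a $t$-subset of $W$.

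**Lemma 2.2:** *One can choose a tail $\tau_\rho(e)\in e$, for every root $\rho$ and every $e\in B$, such that:*

1. *$\sigma(S)=\sum_{e\in B}(y_{\tau_\rho(e)}-y_e)$ whenever $S\supseteq\rho$.*
2. *If $R\supseteq\rho$, every vertex of $\mathrm{cl}(R)$ is reachable from $R$ by steps from $\tau_\rho(e)$ to another vertex of $e$.*
3. *If $\tau_\rho(e)\ne\tau_{\rho'}(e)$, then $e\subseteq\mathrm{cl}(\rho\cup\rho')$.*

**Proof:** Choose integers $0\le p(v)\le k$ that vanish outside $\rho$ and sum to $l$. A nonempty family of edges of $B$ with union $S$ has at most $k|S|-l\le\sum_{v\in S}(k-p(v))$ members. By Hall's theorem and $|B|=kn-l$, tails can be assigned so that each $v$ is used exactly $k-p(v)$ times. Let $\tau_\rho$ be the lexicographically first such assignment, for a fixed ordering of $B$.

A set $S\supseteq\rho$ contains the tails of exactly $k|S|-l$ edges, which gives (1). So $S$ is tight iff it contains every edge whose tail it contains, which gives (2).

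For (3), let $X=\mathrm{cl}(\rho\cup\rho')$. For either root, the admissible assignments form a Cartesian product. One factor assigns tails to the edges inside $X$. The other assigns tails outside $X$ to the remaining edges, using each vertex $k$ times. The second factor is the same for both roots, and the lexicographic minimum of a product is found factor by factor. ■

## 3. Hashing and lower-truncated transversal polymatroids

We first divide the sets $S$ into classes.

**Lemma 3.1:** *The sets $S$ with $|S|\ge t$ can be divided into $O(n\log n)$ classes, each having a partition $W=W_1\cup\dots\cup W_K$ with $K\le n$, such that for all $c$ and all $S$ in the class,*
$$|W_c|\le (n/K)\log n,\qquad |S\cap W_c|\le\log n,\qquad |S\cap W_1|\ge t.$$

**Proof:** Given $S$, let $K$ be the power of two with $tK\le|S|<2tK$. Assign the vertices to $K$ parts uniformly and independently. A binomial variable of mean $\mu$ exceeds $\lambda$ with probability at most $(\mathrm e\mu/\lambda)^\lambda$, so the upper bounds all hold with probability $1-o(1)$. The variable $|S\cap W_1|$ has mean at least $t$, so it is at least $t$ with probability at least $1/2$.

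Thus a random partition suits $S$ with probability at least $1/4$. Since $(3/4)^{3n}<2^{-n}$, a list of $3n$ partitions for each $K$ suffices for all $S$. ■

Fix one class. Let $\Pi$ consist of the first $\lceil\log^3n\rceil$ primes. A difference of two vertices has fewer than $\log n$ prime factors. So there is a least prime $p_c(S)\in\Pi$ modulo which the elements of $S\cap W_c$ are distinct.

A *label* is a triple $b=(c,p,r)$ with $1\le c\le K$, $p\in\Pi$ and $0\le r<p$. It *fits* a vertex $v$ if $v\in W_c$ and $v\equiv r\pmod p$. It is *active* if $p=p_c(S)$. An active label fits at most one element of $S$, which we denote by $\pi_b$. In all other cases $\pi_b$ is undefined. There are $\tilde O(K)$ labels, and each $\pi_b$ takes $\tilde O(n/K)$ values.

Write each edge as a $d$-tuple listing its vertices, with repetitions if necessary. A tuple of labels $\beta=(b_1,\dots,b_d)$ *fits* $e$ if it does so in every coordinate, and is *active* if all its labels are. Let $A_\beta$ be the indicator of the latter event. Call $\beta$ *live* if all $f_j=\pi_{b_j}$ are defined and $f=(f_1,\dots,f_d)$ has at least $t$ distinct entries. If $\beta$ is not live, put $f=0$.

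Exactly one of the $|\Pi|^d$ tuples fitting $e$ is active. We have $e\subseteq S$ iff that tuple is live and $f=e$.

Let $\rho_0$ consist of the $t$ smallest elements of $S\cap W_1$. For live $\beta$, let $\rho^*$ consist of the first $t$ distinct entries of $f$, and define $\rho_1,\dots,\rho_d$ in turn. If $f_i\in\rho^*\setminus\rho_{i-1}$, exchange $f_i$ for the smallest element of $\rho_{i-1}\setminus\rho^*$. Otherwise put $\rho_i=\rho_{i-1}$. Then
$$\rho_i\subseteq\rho_{i-1}+f_i\subseteq S,\qquad\rho_d=\rho^*.$$
If $\beta$ is not live, put $\rho_i=\rho_0$ for all $i$. For fixed $\beta$, each $\rho_i$ lies in a fixed union of at most $d+1$ parts, and so takes $\tilde O((n/K)^t)$ values.

We compare $f$ with $e$ by a fingerprint. Put $h=\lceil\log d\rceil$ and $C=kn|\Pi|^dd^22^d$. Choose a prime $q$ with $hC\le q\le2hC$, and put $\eta=h/q$. Thus $q=\tilde O(n)$ and $\eta\le1/C\le1/(2n)$.

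Given $\alpha\in\mathbb F_q^h$, place the entries of a tuple on the leaves of a complete binary tree of height $h$, padding with zeros. A node at height $i$ whose children have values $x,x'$ receives the value $x+\alpha_ix'$ in $\mathbb F_q$. Let $H_\alpha$ denote the value of the top node. With $\alpha$ uniform, put
$$\kappa_{e,\beta}=\mathbf 1[\beta\text{ live}]\cdot\Pr_\alpha\big(H_\alpha(f)=H_\alpha(e)\big),\qquad \kappa_e=\sum_{\beta\text{ fits }e}\kappa_{e,\beta}.$$
Note that $\kappa_e=1$ when $e\subseteq S$.

We use the following views.

- **(a)** For each $\beta$ and $u\in W$, a view reports $f$ and $y_u$.
- **(b)** For each $\beta$, label $b$, index $1\le i\le d$, vertex $u$, internal node of the tree, and $\alpha_1,\dots,\alpha_{h-1}\in\mathbb F_q$, a view reports whether $\beta$ is active and whether it is live, the values $\rho_{i-1},\rho_i,f_i,\pi_b,y_u$, and the values of the two children of the node for the tuple $f$.

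The views (a) have total size $\tilde O(n^{d+1})$. In (b), the pair $(\beta,\rho_{i-1})$ has $\tilde O(K^d(n/K)^t)=\tilde O(n^d)$ possibilities. Each of $(f_i,\rho_i)$, $(b,\pi_b)$ and $(u,y_u)$ contributes a further factor $\tilde O(n)$, and the fingerprint contributes $O(q^{h+1})$. The total size for one class is therefore
$$\tilde O(n^{d+h+4}).\tag{1}$$

Call a nonnegative function *simple for $\beta$* if it is determined by one view (b) with index $\beta$, without using the two node values.

**Lemma 3.2:** *Let $\beta$ fit $e$, and let $g$ be simple for $\beta$. Then $0\preceq g\kappa_{e,\beta}\preceq gA_\beta$. If $gy_v=0$ for some $v\in e$, then $g\kappa_{e,\beta}\preceq\eta\,gA_\beta$.*

**Proof:** For fixed $\alpha$, the children of the top node determine $H_\alpha(f)$. Averaging over $\alpha$ gives the first assertion.

For the second, follow the path to the top from a leaf at which $e$ has entry $v$. Let $E_i$ indicate that $\beta$ is live and that $e$ and $f$ give the same value to the node at height $i$ on this path. The entries of a live $f$ lie in $S$, so $gE_0=0$. Hence
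$$gE_h=\sum_{i=1}^h\big(gE_i(1-E_{i-1})-gE_{i-1}(1-E_i)\big)\preceq\sum_{i=1}^h gE_i(1-E_{i-1}).$$

Fix $i$ and $\alpha_1,\dots,\alpha_{i-1}$. If $e$ and $f$ differ at a child of the node at height $i$, they agree at that node for at most one $\alpha_i$. So the average of $gE_i(1-E_{i-1})$ over $\alpha_i$ is at most $gA_\beta/q$. Both sides of this inequality are determined by the same view, because the values of the children do not depend on $\alpha_i$. Averaging over the other coordinates of $\alpha$ and summing over $i$ completes the proof. ■

A nonnegative function $g$ of $(\rho_0,\pi_b,y_u)$ is simple for every $\beta$. Summing Lemma 3.2 over the tuples fitting $e$ gives, for such $g$,
$$0\preceq g\kappa_e\preceq g,\qquad\text{and}\qquad g\kappa_e\preceq\eta g\ \text{ if }gy_v=0\text{ for some }v\in e.\tag{2}$$
In particular the hashed slack
$$M=\sum_{e\in B}y_{\tau_{\rho_0}(e)}(1-\kappa_e)$$
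satisfies $M\succeq0$, as one sees by splitting according to the value of $\rho_0$. The next two lemmas show that $M$ can absorb a term that exhibits a vertex of $\mathrm{cl}(S)\setminus S$.

**Lemma 3.3:** *For every label $b$ and vertex $u$,*
$$(1-y_u)\,\mathbf 1[\pi_b\text{ is defined and }u\in\mathrm{cl}(\rho_0+\pi_b)]\preceq2M.$$

**Proof:** Fix $\rho$ and $p$ with $u\in\mathrm{cl}(\rho+p)$, and let $g=\mathbf 1[\rho_0=\rho,\ \pi_b=p]$. By Lemma 2.2(2) there are distinct vertices $w_0,\dots,w_m=u$ with $w_0\in\rho+p$, and edges $e_i\ni w_i$ with $\tau_\rho(e_i)=w_{i-1}$. By (2),
$$(1-\eta)g(1-y_{w_i})\preceq g(1-y_{w_i})(1-\kappa_{e_i})\preceq gy_{w_{i-1}}(1-\kappa_{e_i})+g(1-y_{w_{i-1}}).$$
In the second step the difference is $gy_{w_i}(1-\kappa_{e_i})+g(1-y_{w_{i-1}})\kappa_{e_i}\succeq0$.

We have $g(1-y_{w_0})=0$, the edges $e_i$ are distinct, and $(1-\eta)^m\ge1/2$. Induction therefore gives $g(1-y_u)\preceq2gM$. Sum over $(\rho,p)$, and note that $gM\succeq0$ also for the indicators $g$ of all other values of $(\rho_0,\pi_b)$. ■

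For a tuple $\beta$ and a vertex $u$, define
$$J_{i,j}^{\beta,u}=(1-y_u)\,\mathbf 1[\beta\text{ is live and }u\in\mathrm{cl}(\rho_i+f_j)].$$

**Lemma 3.4:** *$J_{i,j}^{\beta,u}\preceq2^{i+1}M$ for $0\le i\le d$ and $1\le j\le d$.*

**Proof:** For $i=0$, use Lemma 3.3 with $b=b_j$. For $i\ge1$, the tight sets $\mathrm{cl}(\rho_{i-1}+f_i)$ and $\mathrm{cl}(\rho_{i-1}+f_j)$ share a root. Their union is therefore tight and contains $\mathrm{cl}(\rho_i+f_j)$. Thus
$$J^{\beta,u}_{i,j}\le J^{\beta,u}_{i-1,i}+J^{\beta,u}_{i-1,j}.$$
One view (b), with $b=b_j$, determines all three functions. So the inequality holds with $\preceq$, and induction applies. ■

**Theorem 3.5:** *Fix positive integers $k,l,d$ with $d\ge2$ and $l<kd$. If the degrees of the vertices of $U$ lie in $(l/k,d]$, then $P(\gamma_{k,l})$ and the independence polytope of $M(G;k,l)$ have extension complexity at most*
$$2|U|+O\big(|W|^{d+\lceil\log_2d\rceil+6}\big).$$

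**Proof:** By Lemmas 2.1 and 3.1 and the count (1), it suffices to prove $\sigma\succeq0$. Write $\tau_i=\tau_{\rho_i}(e)$. Lemma 2.2(1) and $\kappa_ey_e=y_e$ give the identity
$$\sigma=M+\sum_{e\in B}\ \sum_{\beta\text{ fits }e}\Big(\kappa_{e,\beta}(y_{\tau_d}-y_e)+\sum_{i=1}^d\kappa_{e,\beta}(y_{\tau_{i-1}}-y_{\tau_i})\Big).$$

When $\beta$ is live, $f$ determines $\kappa_{e,\beta}$, $\tau_d$ and $y_e=\mathbf 1[f=e]$. Splitting according to the value $u$ of $\tau_d$ and using the views (a), we get $\kappa_{e,\beta}(y_{\tau_d}-y_e)\succeq0$.

For the remaining terms, write
$$y_{\tau_{i-1}}-y_{\tau_i}=\sum_{u\in e}(1-y_u)\big(\mathbf 1[\tau_i=u]-\mathbf 1[\tau_{i-1}=u]\big).$$
If $\tau_{i-1}\ne\tau_i$, then $\beta$ is live and $e\subseteq\mathrm{cl}(\rho_{i-1}+f_i)$ by Lemma 2.2(3). Adding $J^{\beta,u}_{i-1,i}$ to the summand for $u$ therefore gives a nonnegative function, which is simple for $\beta$. Lemmas 3.2 and 3.4 now yield
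$$\kappa_{e,\beta}(y_{\tau_{i-1}}-y_{\tau_i})\succeq-\sum_{u\in e}\kappa_{e,\beta}J^{\beta,u}_{i-1,i}\succeq-\eta\sum_{u\in e}J^{\beta,u}_{i-1,i}\succeq-\eta\,d\,2^dM.$$
There are at most $kn|\Pi|^dd$ triples $(e,\beta,i)$. Hence $\sigma\succeq(1-\eta C)M\succeq0$. ■

For the complete $d$-uniform hypergraph with $m=\binom nd$ edges, the extension complexity thus lies between $m$ and $O(m^{1+(\lceil\log d\rceil+6)/d})$. The upper bound is subquadratic for every $d\ge11$.

## 4. The rigidity matroid

Now let $d=k=2$ and $l=3$. Then $t=2$, the polytope $P$ is the independence polytope of the planar rigidity matroid of $K_n$, and the bases are the Laman graphs. A view can now afford to name only three vertices. The following property lets us reduce triples to pairs.

**Lemma 4.1:** *For distinct vertices $a,b,c$, we have $\mathrm{cl}(a,b,c)\subseteq\mathrm{cl}(a,b)\cup\mathrm{cl}(b,c)\cup\mathrm{cl}(a,c)$.*

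**Proof:** If two of the sets on the right share two vertices, their union is tight and contains $a,b,c$. Otherwise their pairwise intersections are $\{a\},\{b\},\{c\}$. If their sizes sum to $m$, their union has $m-3$ vertices and at least $2m-9$ edges, so it is tight. ■

Large sets $S$ will be easy to handle. Until the proof of Theorem 4.6 we consider sets of one size $s$, where $2\le s\le\lceil n^{1/100}\rceil$. Put
$$R=\lceil n^{1/3}\rceil,\qquad F=\lceil3(s+1)\ln n\rceil,\qquad L=5RF,\qquad r=144L(F+4)s^3.$$

Choose $F$ colourings $\chi:W\to\{0,\dots,s\}$ such that every $F$-subset of $W$ receives all colours under at least one of them. Such a list exists, because a random colouring fails for a given subset with probability at most $(s+1)\mathrm e^{-F/(s+1)}\le n^{-2}$, and $n^Fn^{-2F}<1$. Let $j_\chi$ be the least colour that does not occur on $S$.

Divide the first $s^2r$ primes exceeding $n^{1/3}$ into $s^2$ groups of size $r$. Two distinct vertices are congruent modulo at most two of these primes. Hence there is a group such that the elements of $S$ are distinct modulo each prime in it. Classify the sets $S$ by the first such group, and fix one class.

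For $u\ne w$, let $\lambda(u,w)\le2/r$ be the fraction of primes in the group that divide $u-w$, and put $\lambda(u,u)=0$. Write $u\sim w$ if $\lambda(u,w)>0$. In that case $y_uy_w=0$. The integer $N_u=r\sum_w\lambda(u,w)y_w$ satisfies
$$0\le N_u\le2s(1-y_u).\tag{3}$$

There is one view for every choice of three vertices $u,v,w$, a residue class $H$ modulo a prime of the group, and six colourings. It reports $y_u,y_v,y_w,N_w$, the number $|S\cap H|\in\{0,1\}$, and the six values $j_\chi$. The primes have size $\tilde O(s^2r)$, and $r=\tilde O(n^{1/3}s^5)$. So the total size over all groups is
$$\tilde O\big(n^3\cdot s\cdot s^4r^2\cdot s^{12}\big)=\tilde O(n^{11/3}s^{27}).\tag{4}$$

Fix a base $B$ and a vertex $a$, and choose $a'\ne a$. As in the proof of Lemma 2.2, orient $B$ with outdegree $0$ at $a$, outdegree $1$ at $a'$ and outdegree $2$ elsewhere. Add an arc from $a'$ to a new vertex $o$, and delete $a$. Call the resulting digraph $D_a$, and put $y_o=0$ and $\lambda(o,w)=0$. For every subset of $W$ containing $a$,
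$$\sigma+1=\sum_{(u,v)\in D_a}y_u(1-y_v).\tag{5}$$

Every vertex of $D_a$ reaches $o$, since otherwise its reachable set together with $a$ would have slack $-1$. Fix a spanning tree $T_a$ of $D_a$ directed towards $o$. If $X\ni a$ is tight, exactly one arc leaves $X-a$ by (5). Consequently $X-a$ is connected in $T_a$.

The paths of $T_a$ may be long, and we need a cheap way of cutting them outside $S$.

**Lemma 4.2:** *There are disjoint directed paths in $T_a-o$, called gates, with $F$ vertices each and the following property. Follow $T_a$ from any vertex until a whole gate has been traversed or $o$ is reached. This route has at most $L$ arcs and meets at most three gates.*

**Proof:** Give $v\ne o$ level $i\in\{0,1,2\}$ if its number of descendants, including itself, lies in $[R^i,R^{i+1})$. Link a vertex to its parent if it is the only child having the same level as the parent. The links partition $T_a-o$ into chains. Divide each chain of level $1$ or $2$ into consecutive gates, followed by fewer than $F$ remaining vertices.

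A route has fewer than $R$ vertices of level $0$. Suppose it changes chains within level $i$. The vertex it enters has a second child of level $i$. So that vertex begins its chain, and the number of descendants grows by at least $R^i$. The route therefore visits at most $R$ chains in each level, and only the first of them can be entered in the middle.

It follows that the route meets at most two gates partially and one wholly. It has fewer than $2F$ vertices in each chain of level $1$ or $2$, and hence at most $R+4RF\le L$ arcs. ■

For each gate, fix a colouring $\chi$ that gives it all colours, and one vertex of each colour in it. Its vertex of colour $j_\chi$ is called a *stop*. The vertex $o$ is also a stop. No stop belongs to $S$.

For an arc $e$ of $D_a$ and $w\in W-a$, let $c_e(w)$ indicate that $e$ lies on the path of $T_a$ from $w$ to the first stop. For fixed $a$ and $w$, all the $c_e(w)$ are determined by three values $j_\chi$.

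For a vertex $v$ of $D_a$, put
$$z_v=\sum_{w\in W-a}\lambda(v,w)y_w,\qquad\hat y_v=y_v+z_v.$$
If $a\in S$ and $v\ne o$, then $\hat y_v$ is the average of $|(S-a)\cap H|\in\{0,1\}$ over the $r$ residue classes $H$ containing $v$. Thus a factor $\hat y_v$ or $1-\hat y_v$ uses the residue class of a view and none of its three vertices. In particular, for $b\ne a$,
$$M_{ab}=y_ay_b\sum_{e=(u,v)\in D_a}\Big((1-c_e(b))\,y_u(1-\hat y_v)+c_e(b)\,y_v(1-\hat y_u)\Big)\succeq0.$$

For distinct $a,p,w$, let $I_{apw}$ indicate that $a,p,w\in S$ and that some arc $e$ of $D_a$ with an end $x\sim w$ has $c_e(p)\ne c_e(w)$. Sums over $(a,b)$ and $(a,p,w)$ below range over ordered tuples of distinct vertices.

**Lemma 4.3:** $\displaystyle s(s-1)\sigma\succeq\sum_{(a,b)}M_{ab}-\frac{12L}{r}\sum_{(a,p,w)}I_{apw}.$

**Proof:** Suppose $a,b\in S$, and abbreviate $c=c_e(b)$. The path from $b$ to its first stop starts in $S$ and ends outside it, so $\sum_{e=(u,v)}c\,(y_u-y_v)=1$. Subtracting this from (5) gives
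$$\sigma=\sum_{e=(u,v)\in D_a}\big((1-c)y_u(1-y_v)+c\,y_v(1-y_u)\big).\tag{6}$$

The summand exceeds that of $M_{ab}$ by $(1-c)y_uz_v+c\,y_vz_u$. For the given arc, put $z'_x=\sum_{w\in W-a}\lambda(x,w)c_e(w)y_w$. Expanding $\hat y=y+z$ shows that this excess equals
$$\big(y_u(z_v-z'_v)+y_vz'_u\big)+\big(\hat y_v(cz_u-z'_u)-\hat y_u(cz_v-z'_v)\big)+\big(z'_uz_v-z_uz'_v\big).$$
Multiply by $y_ay_b$ and sum over $(a,b)$ and $e$. The first and third brackets do not involve $b$, so for them the sum over $b$ is just a factor $s-1$. Every term is now determined by one view.

The first bracket contributes nonnegative multiples of $y_ay_uy_w(1-c_e(w))$ and $y_ay_vy_wc_e(w)$.

The second and third brackets contribute terms $y_ay_py_w(c_e(p)-c_e(w))$, which vanish if $p=w$. In the second bracket $p=b$, and the multiplier has absolute value at most $\lambda(u,w)+\lambda(v,w)$. In the third, its absolute value is $(s-1)\lambda(u,w)\lambda(v,p)\le\lambda(u,w)$. The terms belonging to one triple therefore sum to a function that is
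$$\succeq-y_ay_py_w\sum_{e=(u,v)}\big(2\lambda(u,w)+\lambda(v,w)\big)\,|c_e(p)-c_e(w)|\succeq-\frac{12L}{r}I_{apw}.$$
The last step uses that at most $2L$ arcs contribute, and that both sides are determined by $y_a,y_p,y_w$ and six values $j_\chi$. ■

Define
$$\mu_{ab}=\begin{cases}y_ay_b\sum_{x\in\mathrm{cl}(a,b)}(1-y_x)&\text{if }|\mathrm{cl}(a,b)|\le s,\\ y_ay_b&\text{otherwise.}\end{cases}$$

**Lemma 4.4:** $\displaystyle\sum_{(a,p,w)}I_{apw}\preceq3(F+4)s\sum_{(a,b)}\mu_{ab}.$

**Proof:** Suppose $I_{apw}=1$. The path between $p$ and $w$ in $T_a$ lies in $\mathrm{cl}(a,p,w)$. If it contains no stop, then $c_e(p)$ and $c_e(w)$ differ only on its arcs. So $\mathrm{cl}(a,p,w)$ contains a vertex $x$ that is a stop or satisfies $x\sim w$. In the first case we may take $x$ to be the first stop after $p$ or after $w$. By Lemma 4.1, $x$ lies in the closure of one of the three pairs.

For distinct $p,q,w$, put $\varphi_{pq,w}=1$ if $|\mathrm{cl}(p,q)|>s$, and otherwise
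$$\varphi_{pq,w}=\sum_{x\in\mathrm{cl}(p,q)}\Big(\sum_\chi\mathbf 1[j_\chi=\chi(x)]+\mathbf 1[x\sim p]+\mathbf 1[x\sim q]+\mathbf 1[x\sim w]\Big).$$
Then
$$I_{apw}\preceq y_ay_py_w(\varphi_{ap,w}+\varphi_{aw,p}+\varphi_{pw,a}).$$
Indeed, the constant terms and the terms for the six relevant colourings already dominate $I_{apw}$ within one view, and each other term is $\succeq0$.

It remains to show that
$$\sum_{w\ne p,q}y_py_qy_w\varphi_{pq,w}\preceq(F+4)s\,\mu_{pq}.$$
We use the identity $\sum_{w\ne p,q}y_py_qy_w=(s-2)y_py_q$, which settles the case $|\mathrm{cl}(p,q)|>s$. In the other case, fix $x$. Each of the first $F+2$ indicators forces $x\notin S$ when $p,q\in S$, so its contribution is $\preceq s\,y_py_q(1-y_x)$. By (3), the contribution of the last indicator is $\preceq y_py_qN_x\preceq2s\,y_py_q(1-y_x)$.

The factor $3$ arises because a triple has six orderings and a pair has two. ■

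**Lemma 4.5:** *$\mu_{ab}\preceq4s^2M_{ab}$.*

**Proof:** Fix the three values $j_\chi$ that determine the path from $b$ to its first stop $x_0$ in $T_a$. Let $g$ be $y_ay_b$ times the indicator of these values. It suffices to prove $g\mu_{ab}\preceq4s^2gM_{ab}$.

Let $D'$ be $D_a$ with this path reversed, so that $gM_{ab}=\sum_{(u,v)\in D'}gy_u(1-\hat y_v)$. For an arc $(u,v)$ of $D'$, (3) gives
$$(1-2s/r)\,g(1-y_v)\preceq g(1-\hat y_v)\preceq gy_u(1-\hat y_v)+g(1-y_u).$$
The first step uses that $N_v$ determines $z_v$ when $a\in S$. In the second, the difference is $g(1-y_u)\hat y_v$. Since $(1-2s/r)^s\ge1/2$, every $v$ reachable from $b$ in at most $s$ steps satisfies
$$g(1-y_v)\preceq2gM_{ab}.\tag{7}$$
This also holds trivially for $v=a$. Let $X$ consist of $a$ and all vertices reachable from $b$ in $D'$. There are three cases.

If $|X|>s$, choose a set $Y$ of $s+1$ vertices satisfying (7). Since $|S|=s$, we have $\sum_{v\in Y}g(1-y_v)-g=\sum_{w\notin Y}gy_w\succeq0$. Hence $g\preceq2(s+1)gM_{ab}$. This suffices, as $g\mu_{ab}\preceq sg$.

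If $|X|\le s$ and $X$ contains $x_0$ or $o$, then (7) for that vertex reads $g\preceq2gM_{ab}$, which again suffices.

Otherwise $X\subseteq W$ contains $a$ and $b$, avoids $x_0$, and has at most $s$ vertices. The derivation of (6), with the fixed path, applies to $X$ and shows that $X$ is tight. So $\mathrm{cl}(a,b)\subseteq X$, and we sum (7) over $\mathrm{cl}(a,b)$. ■

**Theorem 4.6:** *The independence and base polytopes of the planar rigidity matroid of a simple graph on $n$ vertices have extension complexity $O(n^{3.99})$.*

**Proof:** Both polytopes are faces of $P$. Let $s_0=\lceil n^{1/100}\rceil$. For sets of size $s\le s_0$, Lemmas 4.3–4.5 and the choice of $r$ give $\sigma\succeq0$. By (4), the views for these sets have total size $\tilde O(n^{11/3}s_0^{28})=O(n^{3.95})$.

For the larger sets, divide $W$ into $s_0$ blocks of nearly equal size. Let $\rho(S)$ be the first pair of elements of $S$ lying in a common block. It takes $O(n^2/s_0)$ values. For each pair $u,v$, use a view reporting $\rho(S),y_u,y_v$. Lemma 2.2(1) gives $\sigma\succeq0$, and the total size is $O(n^4/s_0)$. Now apply Lemma 2.1. ■

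An extended formulation with $N$ inequalities can be written as the set of nonnegative points in an affine subspace of $\mathbb R^N$, together with an affine projection. Call it *symmetric* if $\mathrm{Sym}(W)$ acts by permutations of the $N$ coordinates, preserving this set and commuting with the projection. The formulation of size $O(n^4)$ in [9] is symmetric. The next theorem shows that no such formulation has smaller order.

**Theorem 4.7:** *For $n\ge55$, every symmetric extended formulation of the independence polytope of the planar rigidity matroid of $K_n$ has at least $\binom n4$ inequalities.*

**Proof:** Suppose $N<\binom n4$, and consider the constraints with $|S|=4$. Each is tight at some point of $P$. By linear programming duality, its slack is a combination of the $N$ coordinates with coefficients $u_i(S)\ge0$. Averaging over the group makes the vector $u(S)$ equivariant in $S$.

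The stabilizer of coordinate $i$ has index less than $\binom n4$. For $n\ge55$, such a subgroup contains all even permutations that fix pointwise some set of at most three vertices [3, Theorem 5.2B]. So $u_i(S)$ depends only on the intersection of $S$ with that set. Consequently, for every independent graph $B$, the polynomial $\sigma_B=5-\sum_{uv\in B}y_uy_v$ agrees on $4$-sets with a nonnegative combination of products
$$\prod_{v\in I}y_v\prod_{v\in J}(1-y_v),\qquad I\cap J=\emptyset,\quad|I|+|J|\le3.\tag{8}$$

Call $K_4$ minus an edge a diamond. Construct $B$ from a triangle $T$ as follows. For each edge of $T$, add three vertices adjacent to both its ends. At each vertex of $T$, attach three otherwise disjoint diamonds. Finally add four disjoint diamonds. This graph has $55$ vertices, and it is independent because its blocks are Laman graphs.

For every product (8) with $I\subseteq T$, some diamond of $B$ contains $I$ and avoids $J$. As $\sigma_B$ vanishes on diamonds, only products with $I\not\subseteq T$ can occur. These are annihilated by the functional on polynomials
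$$\Lambda(\psi)=\sum_{X\subseteq T}\frac{(-1)^{|X|}}{|X|-4}\,\psi(X).$$

Next, $\Lambda$ annihilates $(\sum_vy_v-4)\prod_{v\in I}y_v$ whenever $|I|\le2$. Modulo these polynomials and $y_v^2=y_v$, every polynomial of degree at most three is a combination of squarefree cubic monomials. Those monomials are linearly independent as functions on $4$-sets when $n\ge7$ [7]. Hence $\Lambda$ annihilates every polynomial of degree at most three that vanishes on all $4$-sets.

It follows that $\Lambda(\sigma_B)=0$. But $\Lambda(1)=1/4$, while $\Lambda(y_uy_v)$ is $1/2$ for the edges of $T$ and $0$ for all others. So $\Lambda(\sigma_B)=-1/4$, a contradiction. ■

## 5. Concluding remarks

For complete hypergraphs with fixed parameters, lower truncation costs only a factor $n^{O(\log d)}$, however many vertices a root must contain. We do not know whether this can be reduced to $n^{O(1)}$. Our bounds are in terms of the number of vertices, and they do not improve those of [9] on sparse instances. They also assert only existence, since they rest on probabilistic choices and on the factorization theorem.

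The Laman graphs containing a fixed spanning star are the cones over spanning trees of $K_{n-1}$. By [14], the extension complexity for the rigidity matroid of $K_n$ therefore lies between $n^{3-o(1)}$ and $O(n^{3.99})$. We have not optimized the upper exponent, and the true one remains open. For $(k,l)$-sparsity matroids of graphs with $l>3k/2$ the proof of Lemma 4.1 breaks down, and we do not know whether $n^4$ can be improved.
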